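# Computational Limits of Localized Rademacher Bounds for Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the error bound given by empirical local Rademacher averages can be matched in polynomial time. We consider halfspaces in $\mathbb R^d$, separable data, and distribution-free bounds that cover every consistent classifier. Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and that the sample size $n$ lies between a large multiple of $d$ and a polynomial in $d$. Then every polynomial-time bound is at least $(1-\epsilon)\frac{d}{2n}\log\frac nd$ on some distributions for which the local bound is at most $e^{-cn/d}+d^\epsilon/n$. The constant $1/2$ is optimal. As a function of the local bound $r$, the best polynomial-time guarantee has order $\log\log(1/r)/\log(1/r)$, and it is attained by computing only the rank of the sample.

## 1 Introduction

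This article concerns the cost of turning local Rademacher averages into error bounds. For a loss class $\mathcal F$ and a sample $Z_1,\dots,Z_n$ with empirical measure $P_n$, the empirical local average at radius $r$ is

$$\hat\psi(r)=\mathbb E_\sigma\left[\sup_{f\in\mathcal F:\,P_nf\le r}\frac1n\left|\sum_{i=1}^n\sigma_if(Z_i)\right|\right],$$

where the $\sigma_i$ are independent random signs. In the proper (zero-error) case, Koltchinskii and Panchenko [13] iterate these averages to obtain a number $\hat r$ that bounds the error of every empirical minimizer. Bartlett, Bousquet and Mendelson [4, Section 6.3] relate the computation of $\hat\psi$ to weighted empirical risk minimization (see also [5]), and end by asking whether it can be carried out efficiently.

We give a negative worst-case answer for halfspaces, where proper learning itself is only a linear program. The answer applies to every polynomial-time bound with the same guarantee as $\hat r$, whether or not it uses Rademacher averages.

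Without looking at the data, one can bound the error of all consistent halfspaces in $\mathbb R^d$ by

$$(1+o(1))\,\frac d{2n}\log\frac nd\qquad(n/d\to\infty).$$

Our main result, Theorem 4, assumes that $\mathrm{NP}\not\subseteq\mathrm{BPP}$, that $n/d$ is large and that $n$ is polynomial in $d$. It shows that no polynomial-time bound can be relied on to improve this value by a factor $1-\epsilon$, even on distributions where

$$\hat r\le e^{-cn/d}+\frac{d^\epsilon}{n}.$$

Unless $\mathrm{coNP}\subseteq\mathrm{AM}$, the same holds when an all-powerful prover may supply a short certificate.

This gap is essentially the widest possible, since we also show that $\hat r\ge2^{-8n/\rho}$ on every separable sample of rank $\rho$. Together, the results determine how much of the local bound survives in polynomial time. A bound of order

$$\frac{\log\log(1/\hat r)}{\log(1/\hat r)}$$

can always be computed, and no function of $\hat r$ of smaller order can be guaranteed unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

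The main error bounds of [4] use the fixed point of a regular majorant of the local averages, obtained for instance from the star hull. There are known examples in which the star hull inflates the averages [20]. For halfspaces we show that, under *every* proper distribution, this fixed point plus $1/n$ is at least of order $\rho/(n\log(4n/\rho))$. Thus the exponential gain that $\hat r$ can offer is lost by passing to such a majorant.

The closest earlier hardness result that we know is due to Giannopoulos, Knauer, Wahlström and Werner [12]. They prove that it is coNP-hard to decide whether a given set is an $\epsilon$-net for halfspaces. Their set is chosen adversarially and their question is exact. Here the set is an independent sample, and the hardness extends up to the sharp a priori bound. The known hardness of fitting halfspaces to noisy labels [2, 8] obstructs one way of evaluating $\hat\psi$, but leaves other methods and other bounds open. Kothari and Livni [15] relate a computational form of Rademacher complexity to agnostic learning, whereas our learning problem is easy.

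Two restrictions should be kept in mind. First, the bounds we consider must cover all consistent classifiers, as $\hat r$ does. The error of one particular classifier can be estimated on held-out data. Second, our distributions are constructed by a reduction, so the results do not exclude efficient methods for special kinds of data.

Section 2 fixes notation. Section 3 bounds the local complexities from below in terms of the rank, and Section 4 bounds the error from above in the same terms. Section 5 contains the main theorem and its applications.

## 2 Definitions and Notation

The loss of a linear classifier on $(x,y)\in\mathbb R^d\times\{-1,1\}$ depends only on $z=yx$, so we identify the example with $z$. Ties count as errors, and the loss class is

$$\mathcal F=\{f_w:w\in\mathbb R^d\},\qquad f_w(z)=\mathbf 1\{\langle w,z\rangle\le0\}.$$

A distribution $P$ is *proper* if $Pf_{w^*}=0$ for some $w^*$. A sequence $z_1,\dots,z_n$ is *separable* if some $w^*$ has $\langle w^*,z_i\rangle>0$ for all $i$. Its *error sets* are the sets $\{i:f_w(z_i)=1\}$.

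For an independent sample $Z_1,\dots,Z_n$ from a proper $P$, with $n\ge2$, let $\rho$ be the dimension of its linear span, and put

$$R_nf=\frac1n\sum_{i=1}^n\sigma_if(Z_i),\qquad \mathcal E_n=\sup\{Pf:f\in\mathcal F,\ P_nf=0\}.$$

Logarithms are natural unless a base is shown. We adopt the usual measurability conventions.

Let $k_0=\lceil\log_2n\rceil$ and $x=\log(20k_0)$. Starting from $r_0=1$, define

$$r_{k+1}=1\wedge\left(K_1\mathbb E_\sigma\left[\sup_{P_nf<2r_k}|R_nf|\right]+K_2\sqrt{\frac{2r_kx}n}+K_3\frac xn\right).\tag{1}$$

The *local bound* is $\hat r=r_{k_0}$. For suitable absolute constants $K_1,K_2,K_3$, every proper $P$ satisfies $\Pr[\mathcal E_n\le\hat r]\ge0.9$; see [13] and [4, Theorem 5]. We fix any such constants, which we may take to be at least $1$, and set

$$\kappa=\frac1{8K_1},\qquad c=\frac{\kappa^2}{24}.$$

A *bound* $U$ is a possibly randomized function of a sample with integer coordinates. We call it

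- *valid* if $\Pr[\mathcal E_n\le U]\ge0.9$ for all $d$, all $n$ and all proper $P$ with finite support in $\mathbb Z^d$;
- *efficient* if a randomized algorithm computes it in time polynomial in the bit length of the sample;
- *checkable* if it is the minimum, over strings $\pi$ of polynomial length, of a deterministic polynomial-time function of the sample and $\pi$.

In particular, $\hat r$ is valid.

## 3 Local Averages and the Rank

The lower bounds of this section rest on a lexicographic perturbation, a standard device in polyhedral geometry.

**Lemma 1.** *Let $z_1,\dots,z_n$ be separable and of rank $\rho$. Then $\{1,\dots,n\}$ can be partitioned into $\rho$ nonempty blocks so that every union of blocks is an error set.*

*Proof.* The $z_i$ are nonzero and generate a pointed cone $C$ of dimension $\rho$. Choose faces
$$\{0\}=C_0\subset C_1\subset\dots\subset C_\rho=C,\qquad \dim C_j=j,$$
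and let $B_j=\{i:z_i\in C_j\setminus C_{j-1}\}$. Each face is generated by the $z_i$ that it contains, so no $B_j$ is empty.

Let $h_j$ be a linear form that vanishes on $C_{j-1}$ and is positive on the rest of $C$. For $i\in B_j$ we have $h_j(z_i)>0$, and $h_l(z_i)=0$ whenever $l>j$. Given signs $\eta_1,\dots,\eta_\rho$, the form $\sum_l\eta_lT^lh_l$ therefore has sign $\eta_j$ throughout $B_j$ once $T$ is large. □

Call a block *small* if its size is at most $2n/\rho$. More than $\rho/2$ of the blocks are small.

**Theorem 1.** *On every separable sample, $\hat r\ge2^{-8n/\rho}$.*

*Proof.* Put $\beta=2n/\rho\ge2$. Let $W$ be the total size of the small blocks on which all the $\sigma_i$ equal $1$, and let $\mu=\mathbb E_\sigma W$. Since $j2^{-j}\ge\beta2^{-\beta}$ for integers $1\le j\le\beta$,

$$\mu\ge\frac\rho2\,\beta2^{-\beta}=n2^{-\beta}.$$

The blocks contribute independently, so $\operatorname{Var}W\le\beta\mu$.

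If $\mu<32\beta$, then $n<32\beta2^\beta\le2^{4\beta}$, and the claim follows from $\hat r\ge1/n$.

Otherwise Chebyshev's inequality gives $W\ge\mu/2$ with probability at least $7/8$. On this event, some union of blocks carrying only positive signs has size between $\mu/2-\beta$ and $\mu/2$. For $r=\mu/(2n)$, Lemma 1 yields

$$\hat\psi(r)\ge\frac78\cdot\frac{15}{16}\,r>\frac r2.$$

By (1), $r_k>r/2$ implies $r_{k+1}\ge1\wedge\hat\psi(r)>r/2$. Hence $\hat r>r/2\ge2^{-\beta-2}\ge2^{-4\beta}$. □

The exponential in Theorem 1 cannot be avoided, as we shall see in Section 5.3. The fixed point in [4, Theorem 3] obeys a much stronger lower bound.

**Theorem 2.** *Let $P$ be proper. Suppose that $\psi(r)/\sqrt r$ is non-increasing, that*

$$\mathbb E\left[\sup_{f\in\mathcal F:\,Pf\le r}|R_nf|\right]\le\psi(r)\quad\text{for all }r,$$

*and that $\psi(r^*)=r^*>0$. Then, with probability at least $0.9$,*

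$$r^*+\frac1n\ge\frac{c_0\,\rho}{n\log(4n/\rho)},$$

*where $c_0>0$ is an absolute constant.*

Since $f^2=f$ on $\mathcal F$, this applies to the local average of the star hull defined in [4, Lemma 1].

*Proof.* Write $\bar r=r^*+1/n$. We use two results of [4]. By Theorem 3 there, with $K=2$ and $x=3$, there is an absolute constant $C_1$ such that, with probability at least $0.95$,

$$Pf\le2P_nf+C_1\bar r\quad\text{for all }f\in\mathcal F.\tag{2}$$

By Theorem 2 there, if $Y=n\mathbb E_\sigma\sup|R_nf|$, with the supremum over a fixed subclass of $\mathcal F$, then

$$\Pr[Y\ge2\mathbb EY+y]\le e^{-y}\quad\text{for all }y>0.\tag{3}$$

Let $C_2=C_1\vee720$ and $h=\lceil C_2n\bar r\rceil$. For $a=1,2,4,\dots$, let $Y_a$ correspond to the subclass $\{f:Pf\le5ah/n\}$. As $\psi(r)\le\sqrt{rr^*}$ for $r\ge r^*$,

$$\mathbb EY_a\le\sqrt{5ah\,nr^*}\le\frac{h\sqrt a}{12}.$$

By (3), $Y_a<h\sqrt a/3$ for all $a$, except with probability $\sum_ae^{-h\sqrt a/6}<0.05$. Assume that these inequalities and (2) hold.

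Suppose that $h$ of the blocks in Lemma 1 have sizes in $[a,2a)$. Every union of them is the error set of a function with $P_nf<2ah/n$, and so with $Pf\le5ah/n$ by (2). Selecting the blocks with positive sign sum, and using Khintchine's inequality $\mathbb E|\sigma_1+\dots+\sigma_j|\ge\sqrt{j/2}$, we get

$$Y_a\ge\frac h2\sqrt{\frac a2}>\frac{h\sqrt a}3,$$

a contradiction.

The sizes of the small blocks fall into at most $\log_2(4n/\rho)$ such ranges. Therefore $\rho/2\le h\log_2(4n/\rho)$, and it remains to note that $h\le2C_2n\bar r$. □

## 4 Error Bounds and the Rank

Replacing the dimension by a quantity measured on the sample is a familiar idea [19]. We need a version with the correct leading constant.

**Theorem 3.** *For every proper $P$, with probability at least $0.9$,*

$$\mathcal E_n\le U_{\rm rank}:=\frac\rho{2n}\log\frac n\rho+\frac{21\rho}n\log\log\frac{16n}\rho.$$

After rounding up, $U_{\rm rank}$ is an efficient bound. It increases with $\rho$ for $\rho\le n/e$, so it is at most $(1+o(1))\frac d{2n}\log\frac nd$ as $n/d\to\infty$.

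The factor $1/2$ comes from the following count. It is the argument of Clarkson and Shor [7], with the dependence on the dimension made explicit.

**Lemma 2.** *For $k\ge1$, a separable sequence of $m$ vectors of rank $\rho$ has at most*

$$\left((2e)^3\,\frac m\rho\left(1+\frac k\rho\right)\right)^{\rho/2}$$

*error sets of size at most $k$.*

*Proof.* If $\rho=1$ there are only two error sets. Let $\rho\ge2$, work in $\mathbb R^\rho$, and put $D=\rho-1$ and $q=\lfloor D/2\rfloor$.

Subtracting a small multiple of $w^*$ from $w$ shows that every error set is realized without ties. A small perturbation of the vectors therefore keeps all existing error sets, including the empty one. So we may assume that any $\rho$ of the vectors are linearly independent.

Let $\mathcal R$ be the set of rays that are orthogonal to $D$ of the vectors and have negative inner product with at most $k$ of them. An error set of size at most $k$ corresponds to an open cone of vectors $w$, whose closure has an extreme ray in $\mathcal R$. Each ray serves at most $2^D$ error sets.

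Keep each vector independently with probability $p=\rho/(k+\rho)$, and let $R$ be the number kept. Say that a ray of $\mathcal R$ *survives* if its $D$ orthogonal vectors are kept and none of its negative ones is. This has probability at least $p^D(1-p)^k$.

If $R>D$, the surviving rays are normals to distinct facets of a cone over a $D$-dimensional polytope with at most $R$ vertices. By the upper bound theorem [17], such a polytope has at most $2\binom Rq$ facets. At most two rays survive if $R=D$, and none if $R<D$. Taking expectations,

$$|\mathcal R|\,p^D(1-p)^k\le2\binom mqp^q.$$

The result follows from $\binom mq\le(2em/\rho)^{\rho/2}$, $p^{q-D}\le(1+k/\rho)^{\rho/2}$ and $(1-p)^{-k}\le e^\rho$. □

*Proof (of Theorem 3).* Let $V$ be the span of the sample. Fix a possible value $j$ of $\rho$, and put

$$y=n/j,\qquad v=\log\log(16y)\ge1,\qquad k=\left\lceil j\left(\tfrac12\log y+12v\right)\right\rceil.$$

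We treat errors inside and outside $V$ separately.

Let $E_j$ be the event that $\rho=j$ and that some $f$ with $P_nf=0$ has $P(f\mathbf 1_V)\ge k/n$. It is empty if $k>n$, so assume $k\le n$. We use a short ghost sample (a similar count appears in [1]). Draw $k$ further points. With probability at least $\Pr[E_j](k/n)^k$, the $n+k$ points have rank $j$ and the last $k$ indices form an error set. By exchangeability, the same holds for every set of $k$ indices. Lemma 2 and $j\le k\le n$ give

$$\binom{n+k}k\left(\frac kn\right)^k\Pr[E_j]\le\left(\frac{32e^3yk}{j}\right)^{j/2}.$$

The coefficient on the left is at least $k^k/k!\ge e^{k-1}/\sqrt k$. Since $1+\frac12\log k\le\frac j2\log(e^3k/j)$ and $k/j\le6e^v$,

$$\log\Pr[E_j]\le-k+\frac j2\log y+j\log\frac{120k}j\le j(-11v+\log720)\le-4j.$$

Next, let $E_j'$ be the event that $\rho=j$ and $P(V^c)>8j/n$. Let $\xi_i$ indicate that $Z_i$ lies outside the span of its predecessors, and let $p_i$ be its conditional mean given them. Then $\sum_i\xi_i=\rho$ and $p_i\ge P(V^c)$. Successive conditioning gives

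$$\mathbb E\exp\left((1-e^{-1})\sum_ip_i-\sum_i\xi_i\right)\le1,$$

so $\Pr[E_j']\le e^{-4j}$ by Markov's inequality.

All these events together have probability at most $2\sum_{j\ge1}e^{-4j}<0.1$. Outside them, taking $j=\rho$, we have $\mathcal E_n\le(k+8\rho)/n\le U_{\rm rank}$. □

## 5 Error Bounds and Polynomial Time

We now show that an efficient bound cannot always improve on Theorem 3, even when the local bound is exponentially smaller.

**Theorem 4.** *For every $\epsilon\in(0,1)$ there is an $L_0$ with the following property. Let $n=n(d)$ be computable in time polynomial in $d$, with $L_0d\le n\le d^{O(1)}$ for large $d$. Let $U$ be a valid bound, and assume either that*

- *$U$ is efficient and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, or that*
- *$U$ is checkable and $\mathrm{coNP}\not\subseteq\mathrm{AM}$.*

*Then for infinitely many $d$ there is a proper $P$ with finite support in $\mathbb Z^d$ under which, with probability at least $1/2$,*

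$$\hat r\le e^{-cn/d}+\frac{d^\epsilon}n\qquad\text{and}\qquad U\ge(1-\epsilon)\frac d{2n}\log\frac nd.$$

Our distributions consist of many groups of points. Each group has light points, some of which the sample misses, and a few heavy points that we call guards. A classifier can err on light points without erring on a guard only if it nearly solves a linear equation attached to the group. We first construct the equations.

### 5.1 From Formulas to Linear Forms

Let $\Phi$ be a formula with binary AND and OR gates and $m$ leaves labelled by variables. Let $\operatorname{opt}(\Phi)$ be the least number of variables that must be set to true to satisfy it. Given $\Phi$ and an integer $k\ge1$, it is NP-hard to distinguish between

$$\text{(S)}\quad\operatorname{opt}(\Phi)\le k\qquad\text{and}\qquad\text{(L)}\quad\operatorname{opt}(\Phi)\ge k\log^2m.$$

Indeed, set cover is the case of a conjunction of disjunctions, and it is NP-hard with a gap of order $\log m$ [18, 10]. Substituting for each variable a copy of the formula on its own new variables, and doing this a second time, cubes both the number of leaves and the optimum. Much larger gaps are known [9]. Throughout, we may assume that $m$ is large.

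The next lemma is close in spirit to the hardness of satisfying many linear equations [2, 11]. Its encoding of a formula is borrowed from secret sharing [6]. Write $u=(t,\theta)\in\mathbb R\times\mathbb R^{m-1}$. Given linear forms $\ell_1,\dots,\ell_N$, say that $u$ *opens* $i$ if $|\ell_i(u)|<t$.

**Lemma 3.** *Fix an integer $s\ge2$ and let $\delta=1/s$. There is a randomized polynomial-time algorithm that, given $\Phi$, $k$ and $N\le m^s$, outputs integer linear forms $\ell_1,\dots,\ell_N$ on $\mathbb R^m$. For large $m$, with probability at least $0.999$:*

- *in case* (S), *some $u$ opens at least $(1-\delta)N$ indices;*
- *in case* (L), *every $u$ opens fewer than $2m$ indices.*

*Proof.* Give each OR gate $v$ its own coordinate $\theta_v$. Attach a linear form $\phi_v$ to each node, starting with $t$ at the root. Both children of an AND gate $v$ receive $\phi_v$. The children of an OR gate $v$ receive $\theta_v$ and $\phi_v-\theta_v$. All coefficients lie in $\{-1,0,1\}$.

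Let $J(u)$ be the set of variables that label some leaf $v$ with $\phi_v(u)\ne0$. By induction from the leaves, $J(u)$ satisfies the subformula at each node whose form is nonzero at $u$. Hence $J(u)$ satisfies $\Phi$ whenever $t=1$.

Conversely, if $J$ satisfies $\Phi$, then some $u$ with $t=1$ has $J(u)\subseteq J$. To find it, descend from the root. At an OR gate of value $1$, give the value $1$ to a child satisfied by $J$ and $0$ to the other. Below a node of value $0$, use only zeros.

Independently for each $i\le N$, form a set $I_i$ by including each variable independently with probability $\delta/(1000k)$. Put

$$\lambda_i=\sum_{v\text{ a leaf labelled in }I_i}\xi_{i,v}\,\phi_v,$$

where the $\xi_{i,v}$ are independent and uniform on $\{1,\dots,8N^2\}$. The coefficients of $\lambda_i$ are bounded by $H=8mN^2$. We output $\ell_i=T\lambda_i$, where $T=m\cdot m!\,H^m$ has polynomially many bits.

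In case (S), take $u$ with $t=1$ and $|J(u)|\le k$. Then $\ell_i(u)=0$ unless $I_i$ meets $J(u)$, which has probability at most $\delta/1000$. Markov's inequality gives the claim.

In case (L), fix any $u$ with $t=1$. Then $|J(u)|\ge k\log^2m$, so for large $m$,

$$\Pr[\lambda_i(u)=0]\le\exp\left(-\frac{\delta\log^2m}{1000}\right)+\frac1{8N^2}\le\frac1{4N^2}.$$

Suppose that $2m$ of the forms have a common zero in the hyperplane $t=1$. Their indices can be split into sets $B$ and $B'$ of size $m$ so that the forms in $B$ already determine the common zero set in this hyperplane. All forms in $B'$ then vanish at its point $u_B$ of least norm. For fixed disjoint $B$ and $B'$, the point $u_B$, when it exists, depends only on the forms in $B$. The supposition therefore has probability at most

$$N^{2m}(4N^2)^{-m}=4^{-m}.$$

Outside this event, let $I$ be any set of $2m$ indices. The form $t$ vanishes on the common kernel of the $\lambda_i$, $i\in I$, so it is a combination of at most $m$ linearly independent ones among them. By Cramer's rule, the coefficients have absolute value at most $m!\,H^m$. Thus $|t|\le\max_{i\in I}|\ell_i(u)|$ for every $u$, and no $u$ opens all of $I$. □

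### 5.2 From Linear Forms to Distributions

**Lemma 4.** *For every $\epsilon\in(0,1)$ there is an $L_0$ such that the following holds for each $n(d)$ as in Theorem 4. A randomized polynomial-time algorithm maps $(\Phi,k)$ to a dimension $d\ge m$ and a proper $P$ with finite support in $\mathbb Z^d$ and rational masses. For large $m$, with probability at least $0.99$ over the algorithm and a sample of size $n=n(d)$:*

- *in case* (S), $\ \mathcal E_n\ge(1-\epsilon)\frac d{2n}\log\frac nd$;
- *in case* (L), $\ \hat r\le e^{-cn/d}+d^\epsilon/n$.

*Proof.* Set

$$s=\lceil5/\epsilon\rceil,\quad\delta=1/s,\quad b=2s+1,\quad d=m^s,\quad N=\left\lfloor\frac{d-m}b\right\rfloor,\quad L=\frac nN.$$

For large $m$ we have $sN\ge(1-\delta)d/2$ and $n/d\le L\le2bn/d$. If $L_0$ is large, we can choose an integer $M\le L$ with

$$(1-2\delta)\log L\le\frac L{2M}\le(1-\delta)\log L.\tag{4}$$

Take $\ell_1,\dots,\ell_N$ from Lemma 3. Write $w=(u,a_1,\dots,a_N)$, where $u=(t,\theta)\in\mathbb R^m$ and $a_i=(a_{i,0},\dots,a_{i,2s})\in\mathbb R^b$. Any remaining coordinates are unused. We specify a point $z$ by giving the linear form $w\mapsto\langle w,z\rangle$. Group $i$ consists of:

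- $M$ *light points* $q_i(j)=\sum_{l=0}^{2s}a_{i,l}j^l$, for $1\le j\le M$, each of mass $p=1/(2NM)$;
- $2b$ *guards* $a_{i,l}+t\pm\ell_i(u)$, for $0\le l\le2s$, each of mass $1/(4bN)\ge1/(4d)$.

If two guards coincide, their masses are added. The distribution is proper, because all these forms are positive when $u=0$ and every $a_{i,l}=1$.

The construction has the following property.

> (G) If $u$ does not open $i$ and $w$ errs somewhere in group $i$, then $w$ errs on a guard of group $i$.

Indeed, if all the guards are positive, then $a_{i,l}>|\ell_i(u)|-t\ge0$ for every $l$, so every $q_i(j)$ is positive too.

*Case* (S). For large $m$ we have $p\le\delta/2$. By (4), a given light point is absent from the sample with probability

$$(1-p)^n\ge e^{-np/(1-p)}\ge L^{-1+\delta/2}.$$

The number of absent light points in a group therefore has mean $\mu\ge L^{\delta/2}/(2\log L)$, which exceeds $4000s$ if $L_0$ is large. Its variance is at most $\mu$, since $(1-2p)^n\le(1-p)^{2n}$. So this number is below $s$ with probability at most $4/\mu\le\delta/1000$.

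By Markov's inequality and Lemma 3, with probability at least $0.998$ there is a $u$ that opens at least $(1-2\delta)N$ groups having $s$ or more absent light points each. In such a group, let $j_1,\dots,j_s$ be absent, and choose $a_i$ so that

$$q_i(j)=\eta\left(\prod_{l=1}^s(j-j_l)^2-\frac12\right).$$

Since $t>|\ell_i(u)|$, all its guards are positive for small $\eta>0$. The errors in this group are exactly $j_1,\dots,j_s$. In every other group set $a_{i,l}=1+|t|+|\ell_i(u)|$ for all $l$, which gives no errors.

The resulting $w$ is consistent with the sample, and by (4),

$$Pf_w\ge(1-2\delta)Nsp\ge(1-2\delta)^2(1-\delta)\frac d{2n}\log L\ge(1-\epsilon)\frac d{2n}\log\frac nd.$$

*Case* (L). Fix forms for which every $u$ opens fewer than $2m$ groups. The local averages also involve inconsistent classifiers. We control all radii at once through an offset average, as in [16]:

$$\Delta=\mathbb E_\sigma\left[\sup_{f\in\mathcal F}\,(R_nf-\kappa P_nf)\right].$$

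The supremum is nonnegative because $0$ is the loss vector of $w^*$. By symmetry of the signs, $\hat\psi(r)\le\kappa r+2\Delta$ for all $r$. Using $K_2\sqrt{2r_kx/n}\le r_k/4+2K_2^2x/n$ in (1), we obtain

$$r_{k+1}\le\frac{r_k}2+2K_1\Delta+(2K_2^2+K_3)\frac xn,$$

and hence

$$\hat r\le4K_1\Delta+\frac{1+(4K_2^2+2K_3)x}n.\tag{5}$$

For a set $A$ of points, let $S(A)=\sum_{j=1}^n(\sigma_j-\kappa)\mathbf 1_A(Z_j)$. Averaging over both the sample and the signs,

$$\mathbb Ee^{\kappa S(A)}=\left(1-P(A)\bigl(1-e^{-\kappa^2}\cosh\kappa\bigr)\right)^n\le e^{-\kappa^2nP(A)/3}.\tag{6}$$

Here we used $e^{-\kappa^2}\cosh\kappa\le e^{-\kappa^2/2}\le1-\kappa^2/3$.

Let $\mathcal A_i$ be the family of subsets of group $i$ that occur as the set of errors of some $w$ in that group. It contains the empty set. Since $q_i$ has degree at most $2s$, the sequence $\mathbf 1\{q_i(j)\le0\}$ changes value at most $2s$ times. Thus

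$$|\mathcal A_i|\le\Pi:=2\cdot4^bM^{2s}.$$

Separating the opened groups from the others and applying (G), we have for every $w$

$$n(R_nf_w-\kappa P_nf_w)\le\sum_{i=1}^N\ \sum_{\substack{A\in\mathcal A_i\\A\text{ contains a guard}}}S(A)_+\ +\ 2m\max_{i\le N,\,A\in\mathcal A_i}S(A).$$

For the double sum use $S_+\le e^{\kappa S}/\kappa$, together with (6) and $P(A)\ge1/(4d)$. By (6) and Jensen's inequality, the maximum has expectation at most $\kappa^{-1}\log(N\Pi)$. As $N\le n$ and $2c=\kappa^2/12$,

$$\mathbb E\Delta\le\frac1\kappa\left(\Pi e^{-2cn/d}+\frac{2m\log(N\Pi)}n\right).$$

With probability at least $0.999$ we have $\Delta\le1000\,\mathbb E\Delta$, and we substitute this into (5). Since $M\le2bn/d$, the number $\Pi$ is bounded by a polynomial in $n/d$ that depends only on $\epsilon$. For large $L_0$, the first term therefore contributes at most $e^{-cn/d}$. The other terms total $O(m\log d)/n$, because $n\le d^{O(1)}$. This is at most $d^\epsilon/n$ for large $m$, as $m\le d^{\epsilon/5}$. □

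*Proof (of Theorem 4).* Apply Lemma 4 with $\epsilon/2$ in place of $\epsilon$, and suppose that the conclusion of the theorem fails for all large $d$. Given $(\Phi,k)$, generate $P$ and a sample from it. Coin tosses simulate the rational probabilities with exponentially small error, which we ignore. Choose a rational $\tau$ with

$$(1-\epsilon)\frac d{2n}\log\frac nd\le\tau\le\left(1-\frac\epsilon2\right)\frac d{2n}\log\frac nd,$$

and accept if $U<\tau$.

In case (S), $\mathcal E_n\ge\tau$ with probability at least $0.99$. Since $U$ is valid, we accept with probability at most $0.11$.

In case (L), $\hat r\le e^{-cn/d}+d^\epsilon/n$ with probability at least $0.99$. By our supposition, this holds together with $U\ge\tau$ with probability less than $1/2$. So we accept with probability at least $0.49$.

If $U$ is efficient, repetition distinguishes (S) from (L), and $\mathrm{NP}\subseteq\mathrm{BPP}$. If $U$ is checkable, let Arthur generate $P$ and the sample with public coins, and let Merlin supply a string witnessing $U<\tau$. After parallel repetition this is an AM protocol for the coNP-hard case (L), so $\mathrm{coNP}\subseteq\mathrm{AM}$. □

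### 5.3 Applications

We first determine the best guarantee that an efficient bound can offer in terms of $\hat r$. Define the increasing function

$$\Lambda(r)=\frac{\log\log(16/r)}{\log(16/r)},\qquad0<r\le1.$$

**Corollary 1.**

1. *On every separable sample, $U_{\rm rank}\le200\,\Lambda(\hat r)$.*
2. *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Suppose that a valid efficient bound satisfies $U\le\omega(\hat r)$ on every separable sample, where $\omega$ is non-decreasing. Then $\omega(r)\ge\frac c5\Lambda(r)$ for all small $r$.*

*Proof.* Put $y=n/\rho\ge1$. Theorem 1 gives $\log(16/\hat r)\le(8y+4)\log2\le9y$, so $\Lambda(\hat r)\ge\log(9y)/(9y)$. On the other hand, $U_{\rm rank}\le22\log(9y)/y$. This proves the first claim.

For the second, fix $r$ so small that $\lambda=\lceil c^{-1}\log(2/r)\rceil$ exceeds the value of $L_0$ for $\epsilon=1/2$. Theorem 4 with $n=\lambda d$ provides samples with $\hat r\le r$ and $U\ge(\log\lambda)/(4\lambda)$. The last quantity is $(c/4+o(1))\Lambda(r)$ as $r\to0$. □

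The gap is nearly a factor $n$ when $n$ has order $d\log d$.

**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and let $\gamma\in(0,1)$. For every valid efficient bound there are arbitrarily large $n$, and proper distributions, for which with probability at least $1/2$*

$$\hat r\le n^{-1+\gamma/2}\qquad\text{and}\qquad U\ge\frac c4\cdot\frac{\log\log n}{\log n}.$$

*In particular, no polynomial-time algorithm outputs a number between $\hat r$ and $n^{1-\gamma}\hat r$ on every separable sample.*

*Proof.* Apply Theorem 4 with $\epsilon=\gamma/4$ and $n=\lceil c^{-1}d\log d\rceil$. For the last statement, note that any upper bound on $\hat r$ is valid. □

Finally, a simple example shows that Theorems 1 and 2 describe different behaviour. Let $P$ be uniform on a basis of $\mathbb R^d$. Applying (6) to single points gives

$$\mathbb E\Delta\le\frac d{\kappa n}\,e^{-\kappa^2n/(3d)}.$$

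For $n=\lceil3\kappa^{-2}d\log d\rceil$, we have $\rho=d$ with probability tending to one, and (5) gives $\hat r=O(\log\log n/n)$ with probability at least $0.9$. The exponent in Theorem 1 thus has the right order. For the same distribution, Theorem 2 forces $r^*$ to be at least of order $1/(\log n\log\log n)$.

## Acknowledgements

The use of absent light points to produce the factor $\log(n/d)$ in Lemma 4 is the coupon-collector argument from statistical lower bounds for consistent learners, as in Auer and Ortner [3] and, for halfspaces, Kontorovich and Larsen [14].
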